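# Recursive estimation of correctly specified MA(q) models: Nonconvergence of pseudolinear regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** We show that Pseudolinear Regression (PLR, also called extended least squares, AML and RML$_1$) can be inconsistent for a correctly specified, invertible, pure moving average with Gaussian innovations. This happens although the true parameter is the only equilibrium of the associated differential equation and is always locally stable. From every invertible initial value, with positive probability, the estimates remain in a compact set of invertible models and oscillate forever away from the truth. The examples fill open sets and show that the constant in the known sufficient condition $\sum_j|\theta_j|<1$ is best possible. The same failure occurs for every algorithm except Recursive Maximum Likelihood (RML$_2$) in the family studied by Cantor and Findley (2006). Hence their convergence theorem does not extend to general orders, and the Liapounov function they asked for does not exist in general.

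*AMS subject classifications:* primary 62M10; secondary 62L20.

*Keywords and phrases:* time series, PLR, extended least squares, positive real condition, Liapounov function, inconsistency.

## 1. Introduction and overview

This article concerns recursive estimation of the coefficient vector $\theta^\circ$ of an invertible scalar moving average of order $q$,

$$y_t=\epsilon_t+\theta^\circ_1\epsilon_{t-1}+\cdots+\theta^\circ_q\epsilon_{t-q}. \tag{1.1}$$

We write $C_\theta(z)=1+\theta_1z+\cdots+\theta_qz^q$. The simplest standard recursive estimator is PLR, which regresses $y_t$ on the algorithm's own past residuals. We ask whether it is consistent whenever the model (1.1) is correct.

Cantor and Findley [2] studied a family of algorithms indexed by $0\le\beta\le1$, with PLR at $\beta=0$ and RML$_2$ at $\beta=1$. For $q=1$ they proved that estimates which eventually stay in a compact set of invertible models converge almost surely to the zero set of a function $f(\theta,\beta)$. They suggested that this extends to higher orders, and identified the missing ingredient as a Liapounov function for $0\le\beta<1$.

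Our main result, Theorem 4.1, shows that the extension is false for every $\beta<1$, even when the model is correct. There are open sets of invertible moving averages for which, with positive probability, the estimates stay in a compact set of invertible models, have no limit, and remain bounded away from $\theta^\circ$. The average squared prediction error then stays above the innovation variance.

The classical sufficient condition for consistency of PLR is the positive real condition

$$\operatorname{Re}\frac1{C_{\theta^\circ}(z)}>\frac12,\quad\text{equivalently}\quad |C_{\theta^\circ}(z)-1|<1,\qquad |z|=1; \tag{1.2}$$

see Ljung [7], Solo [10] and Lai and Wei [6]. It holds when $\sum_j|\theta^\circ_j|<1$, and so for every invertible MA(1), the case treated by Hannan [5]. Our examples have $\sum_j|\theta_j^\circ|$ arbitrarily close to 1.

The closest earlier negative results are those of Ljung, Söderström and Gustavsson [9], who used an autoregressive part or an input to make the true parameter an unstable equilibrium. For ARMAX models the estimating equations can also have more than one solution, as Garatti [4] showed. Neither phenomenon can occur when PLR is applied to a correctly specified pure moving average; see [8, 11, 12] and Proposition 3.1 below. Vau and Bourlès [15] have recently related PLR for output error models to an auxiliary criterion. As far as we know, global convergence for pure moving averages of arbitrary order had been neither proved nor disproved.

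A counterexample for PLR must therefore be nonlinear. We place one zero of $C_{\theta^\circ}$ near $z=1$, so that the associated differential equation is close to a stable linear system with a single, nearly quadratic, feedback. A small change in the high-order coefficients then gives the linear system a large gain and three prescribed resonances, which sustain one another through the feedback. The idea that transient linear amplification and quadratic feedback can defeat a stable equilibrium is familiar from fluid mechanics [14]. The passage from the differential equation to the algorithm follows the usual ODE method [1, 8]; we prove the version that we need.

Section 2 gives the assumptions and Section 3 the algorithm. The Nonconvergence Theorem is stated in Section 4, with preliminary results in Section 4.1 and the proof in Section 4.2. Section 5 discusses its scope.

## 2. Assumptions

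Let $\Theta$ be the set of $\theta\in\mathbb R^q$ for which $C_\theta$ has no zero in $|z|\le1$. It is open, and it is connected because $C_\theta(\rho z)$, $0\le\rho\le1$, joins $C_\theta$ to 1. We use two assumptions.

(D1) The data satisfy (1.1) with $\theta^\circ\in\Theta$, and the $\epsilon_t$ are i.i.d. with mean 0 and variance 1.

(D2) The support of the distribution of $\epsilon_t$ contains a neighborhood of 0.

Unit variance is only a normalization. Gaussian and uniform innovations both satisfy (D2), which is needed only for part (c) of the theorem.

Put $\gamma_j=E[y_ty_{t-j}]$. With $B$ the backshift operator, the prediction errors and the loss function are

$$e_t(\theta)=C_\theta(B)^{-1}y_t,\qquad \bar L(\theta)=E[e_t^2(\theta)].$$

Thus $\bar L(\theta)>1$ unless $\theta=\theta^\circ$. For a polynomial $U$, $\|U\|_1$ denotes the sum of the absolute values of its coefficients. We write $[z^k]g$ for the coefficient of $z^k$ in $g$.

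## 3. The general recursive algorithm

Let $0\le\beta\le1$ and $\Phi_t=(\phi_t,\dots,\phi_{t-q+1})'$. For $t\ge1$ define

$$
\begin{aligned}
e_t&=y_t-\textstyle\sum_{j=1}^q\theta_{t-1,j}\,\bar e_{t-j},\\
P_t&=P_{t-1}+\Phi_{t-1}\Phi_{t-1}',\\
\theta_t&=\theta_{t-1}+P_t^{-1}\Phi_{t-1}e_t,\\
\bar e_t&=y_t-\textstyle\sum_{j=1}^q\vartheta_{t,j}\,\bar e_{t-j},\\
x_t&=y_t-\textstyle\sum_{j=1}^q\beta^j\vartheta_{t,j}\,x_{t-j},\\
\phi_t&=x_t-\textstyle\sum_{j=1}^q\vartheta_{t,j}\,\phi_{t-j}.
\end{aligned}\tag{3.1}
$$

We treat both the *a priori form*, $\vartheta_t=\theta_{t-1}$, and the *a posteriori form*, $\vartheta_t=\theta_t$. For $q=1$ the first is the recursion of [2]. For $\beta=0$ the second is the algorithm of [6, 10]. The prefilter $C_\theta(\beta B)^{-1}$ is stable for every $\theta\in\Theta$; contraction of zeros in this way goes back to Friedlander [3].

Let $s_t\in\mathbb R^{3q}$ contain the last $q$ values of $\bar e$, $x$ and $\phi$. Then

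$$s_t=\Pi(\vartheta_t)s_{t-1}+\iota y_t, \tag{3.2}$$

where $\iota$ is a constant vector and $\Pi(\theta)$ is block triangular, with spectral radius less than 1 for $\theta\in\Theta$. Unless stated otherwise, $\theta_0\in\Theta$, $P_0$ is positive definite and $s_0=0$.

The stationary analogue of $\phi_t$ is $\phi_t(\theta)=C_\theta(\beta B)^{-1}e_t(\theta)$. Set

$$f(\theta,\beta)=-E[\Phi_{t-1}(\theta)e_t(\theta)],\qquad G(\theta,\beta)=E[\Phi_t(\theta)\Phi_t(\theta)'].$$

With $z=e^{i\omega}$ and $H=C_{\theta^\circ}/C_\theta$,

$$f_k=-\int_{-\pi}^{\pi}\frac{z^k|H(z)|^2}{C_\theta(\beta z)}\frac{d\omega}{2\pi},\qquad
G_{jk}=\int_{-\pi}^{\pi}\frac{z^{j-k}|H(z)|^2}{|C_\theta(\beta z)|^2}\frac{d\omega}{2\pi}. \tag{3.3}$$

Let $\Gamma(\theta)$ be the positive definite matrix given by the second formula with $H$ replaced by 1. The differential equation associated with (3.1) is

$$\dot\theta=-R^{-1}f(\theta,\beta),\qquad \dot R=G(\theta,\beta)-R. \tag{3.4}$$

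The following facts are classical for PLR [8, 11, 12].

**Proposition 3.1.** *Under (D1), $\theta^\circ$ is the only zero of $f(\cdot,\beta)$ in $\Theta$. For $\beta=0$, every eigenvalue of the linearization of (3.4) at $(\theta^\circ,I)$ equals $-1$.*

*Proof.* Clearly $f(\theta^\circ,\beta)=0$. Put $r_k=E[e_t(\theta)\phi_{t-k}(\theta)]$. For $k>q$, $y_t$ is uncorrelated with $\phi_{t-k}(\theta)$, so $r_k+\sum_j\theta_jr_{k-j}=0$. If $f(\theta,\beta)=0$, it follows that $r_k=0$ for all $k\ge1$. Then $e_t(\theta)=C_\theta(\beta B)\phi_t(\theta)$ is white noise, and $\theta=\theta^\circ$.

For $\beta=0$, (3.3) gives $\partial f_k/\partial\theta_j=[z^k](z^j/C_{\theta^\circ})$ at $\theta^\circ$. This matrix is lower triangular with unit diagonal, and the linearization of (3.4) is block triangular. □

## 4. The nonconvergence theorem

Let $\mathcal N$ be the event that the sequence $\theta_t$, $t\ge0$, lies in a compact subset of $\Theta$, has no limit, and satisfies

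$$\liminf_{t\to\infty}|\theta_t-\theta^\circ|>0,\qquad \liminf_{t\to\infty}\frac1t\sum_{i=1}^te_i^2>1.$$

**Theorem 4.1** (Nonconvergence theorem). *Let $0\le\beta<1$ and $\Delta>0$. There are an order $q$ and a nonempty open set $\mathcal O\subset\Theta$, all of whose points satisfy*

$$|\theta^\circ_1+1|+\sum_{j=2}^q|\theta_j^\circ|<\Delta, \tag{4.1}$$

*with the following properties. Suppose (D1) holds with $\theta^\circ\in\mathcal O$, and use either form of (3.1).*

(a) *Equation (3.4) has a solution on $[0,\infty)$ that stays in a compact subset of $(\Theta\setminus\{\theta^\circ\})\times\{R>0\}$.*

(b) *There are $\theta^*\in\Theta$ and $G_*>0$ such that, for $\theta_0=\theta^*$ and $P_0=wG_*$, $\Pr(\mathcal N)\to1$ as $w\to\infty$.*

(c) *If (D2) also holds, then $\Pr(\mathcal N)>0$ for every $\theta_0\in\Theta$ and every $P_0>0$. In particular, $\theta_t$ does not converge to $\theta^\circ$ even in probability.*

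Call a $C^1$ function on $\Theta\times\{R>0\}$ a *Liapounov function* if its derivative along (3.4) is negative wherever $\theta\ne\theta^\circ$.

**Corollary 4.1.** *A Liapounov function exists for every $q$ and every $\theta^\circ\in\Theta$ if and only if $\beta=1$.*

*Proof.* For $\beta=1$ we have $f=\frac12\nabla\bar L$, so $\bar L$ is one by Proposition 3.1. For $\beta<1$, such a function would be bounded along the solution in (a), while its derivative there would be at most a negative constant. □

**Corollary 4.2.** *Consider the a posteriori form of PLR with Gaussian innovations, and let $c>0$. It is strongly consistent for all $q$ and all $\theta^\circ\in\Theta$ with $\sum_j|\theta_j^\circ|<c$ if and only if $c\le1$. The same holds with $\max_{|z|=1}|C_{\theta^\circ}(z)-1|$ in place of the sum.*

*Proof.* Under (D1) and (1.2), this algorithm converges a.s. to $\theta^\circ$ whenever $\epsilon_t$ has a finite moment of some order greater than 2 [6]; see also [10]. This covers $c\le1$. For $c>1$, apply (c) with $\Delta=c-1$. □

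### 4.1. Preliminary results

A continuous path $\xi$ is a *$\delta$-solution* of $\dot\xi=V(\xi)$ if

$$\Big|\xi(\tau')-\xi(\tau)-\int_\tau^{\tau'}V(\xi(s))\,ds\Big|\le\delta\qquad\text{whenever }0\le\tau'-\tau\le1.$$

We begin with a standard robustness property.

**Proposition 4.1.** *Let $\mathcal A$ be a compact, locally exponentially stable invariant set of a smooth vector field. For each $\rho>0$ there is a $\delta>0$ such that every $\delta$-solution starting within $\delta$ of $\mathcal A$ stays at distance less than $\rho$ from $\mathcal A$.*

*Proof.* Choose $\rho_1<\rho$ and $T$ so that exact solutions starting within $\rho_1$ of $\mathcal A$ stay within $\rho/2$ of it, and are within $\rho_1/2$ at time $T$. By Gronwall's inequality, for small $\delta\le\rho_1$ a $\delta$-solution starting at such a point stays within $\rho_1/2$ of the exact solution up to time $T$. Repeat on successive intervals of length $T$. □

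Next we construct the oscillation that the algorithm will imitate. For $a=(a_1,a_2,a_4)\in\mathbb C^3$, define $N_l(a)$ by

$$\frac12\Big(2\operatorname{Re}\sum_{j=1,2,4}a_je^{ij\chi}\Big)^2=\sum_lN_l(a)e^{il\chi}.$$

Thus $N_1=\bar a_1a_2$, $N_2=\frac12a_1^2+\bar a_2a_4$ and $N_4=\frac12a_2^2$.

**Proposition 4.2.** *There are complex numbers $c_j,\nu_j$ with $\operatorname{Re}\nu_j>0$ such that*

$$\dot a_j=-\nu_ja_j+c_jN_j(a),\qquad j=1,2,4, \tag{4.2}$$

*has an equilibrium $a^*$ with $a_1^*=A>0$, and the circle $\mathcal A=\{(e^{ij\chi}a_j^*)_j:\chi\in\mathbb R\}$ is locally exponentially stable.*

*Proof.* Take $\nu_2=\nu_4=1$, $c_2=2$ and $c_4=i$. With $a_1=A>0$ held fixed, the last two equations have the equilibrium $(\alpha,i\alpha^2/2)$, where $\alpha(1-i|\alpha|^2)=A^2$. Explicitly,

$$\alpha=\varrho\, e^{i\arctan\varrho^2},\qquad A^2=\varrho(1+\varrho^4)^{1/2}.$$

Their real Jacobian there is $-I+O(\varrho)$. Fix $A$ so small that this matrix is stable.

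Since $\arg\alpha$ has positive derivative in $A$, the numbers $\alpha$ and $\alpha'=d\alpha/dA$ are linearly independent over $\mathbb R$. Choose $c\in\mathbb C$ with $\operatorname{Re}(c\alpha)=1$ and $\operatorname{Re}(c\alpha')=-1$. For $\mu>0$ put $c_1=\mu c$ and $\nu_1=\mu c\alpha$. Then $\operatorname{Re}\nu_1=\mu$, and $a^*=(A,\alpha,i\alpha^2/2)$ is an equilibrium.

Near $\mathcal A$, write $a_j=e^{ij\chi}\tilde a_j$ with $\tilde a_1>0$. Then $\dot\chi=\mu\operatorname{Im}\{c(\tilde a_2-\alpha)\}$ and

$$
\begin{aligned}
\dot{\tilde a}_1&=\mu\tilde a_1\operatorname{Re}\{c(\tilde a_2-\alpha)\},\\
\dot{\tilde a}_j&=-\tilde a_j+c_jN_j(\tilde a)-ij\dot\chi\,\tilde a_j,\qquad j=2,4.
\end{aligned}
$$

This is an autonomous system in five real variables. At $\mu=0$, its Jacobian at $a^*$ has four stable eigenvalues and a simple eigenvalue 0. The latter has right eigenvector $(1,\alpha',i\alpha\alpha')$, and its left eigenvector is the first coordinate functional. For small $\mu>0$ this eigenvalue is therefore

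$$\mu A\operatorname{Re}(c\alpha')+O(\mu^2)=-\mu A+O(\mu^2)<0,$$

and the other four remain stable. □

We shall use the following properties of the Laguerre polynomials [13, Chapter V]. They have the generating function

$$\sum_{k\ge0}L_k^{(\alpha)}(s)z^k=(1-z)^{-\alpha-1}e^{-sz/(1-z)}. \tag{4.3}$$

They are orthogonal for the weight $s^\alpha e^{-s}$ on $(0,\infty)$, with squared norms $(k+\alpha)!/k!$. The functions

$$\ell_k(s)=\frac{se^{-s/2}L_k^{(2)}(s)}{\sqrt{(k+1)(k+2)}}$$

form an orthonormal basis of $L^2(0,\infty)$. They satisfy $\mathcal H\ell_k=(k+\frac32)\ell_k$, where $\mathcal H\psi=-(s\psi')'+(s/4+1/s)\psi$.

**Proposition 4.3.** (a) $\int_0^\infty e^{-s}|L_k^{(1)}(s)|\,ds=O((k+1)^{2/7})$.

(b) *Fix $\chi\in C_c^\infty(0,\infty)$. For real $\nu$, put $\psi(s)=\chi(s)e^{i\nu s}$ and $\psi_k=\int\psi\ell_k$. As $|\nu|\to\infty$,*

$$\sum_k\frac{|\psi_k|}{k+1}=O(|\nu|^{-1}),\qquad\sum_k(k+1)^2|\psi_k|^2=O(\nu^4).$$

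*Proof of* (a). By (4.3), $L_k^{(1)}=\sum_{j\le k}d_{k-j}L_j^{(1/2)}$, where $d_j=[z^j](1-z)^{-1/2}\le(j+1)^{-1/2}$. The squared norm of $L_j^{(1/2)}$ is at most $(j+1)^{1/2}$. Hence

$$\int_0^\infty s^{1/2}e^{-s}L_k^{(1)}(s)^2\,ds\le(k+1)^{1/2}\{1+\log(k+1)\}.$$

Apply the Cauchy–Schwarz inequality, using $\int_0^\infty s^{-1/2}e^{-s}ds<\infty$ and $1/4<2/7$. □

*Proof of* (b). The second estimate follows from $\|\mathcal H\psi\|_2=O(\nu^2)$. Direct differentiation also gives $\|\mathcal H(\psi/s)-\nu^2\psi\|_2=O(|\nu|)$. Therefore

$$\psi_k=\nu^{-2}(k+\tfrac32)p_k+\nu^{-1}r_k,$$

where $\sum_k(|p_k|^2+|r_k|^2)=O(1)$. By Cauchy–Schwarz, the terms with $k\le\nu^2$ contribute $O(|\nu|^{-1})$ to the first sum. The others contribute at most $\|\psi\|_2\{\sum_{k>\nu^2}(k+1)^{-2}\}^{1/2}=O(|\nu|^{-1})$. □

The last preliminary result is a pathwise averaging estimate. Put $Z_t=(e_t,\Phi_{t-1}')'$. Its stationary analogue $Z_t(\theta)$ has covariance matrix

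$$S(\theta)=\begin{pmatrix}\bar L(\theta)&-f(\theta,\beta)'\\-f(\theta,\beta)&G(\theta,\beta)\end{pmatrix}.$$

**Proposition 4.4.** *Let $\mathcal D\subset\Theta$ be compact and $c_0,\zeta>0$. There are $J$ and $\eta>0$ with the following property. Let $w\ge1/\eta$, and let the numbers $y_1,y_2,\dots$ satisfy, with $y_i=0$ for $i\le0$,*

$$\Big|\sum_{i=1}^t(y_iy_{i-j}-\gamma_j)\Big|\le\eta(w+t),\qquad t\ge1,\quad0\le j\le J. \tag{4.4}$$

*Run (3.1) with $|s_0|\le1$. If $\theta_t\in\mathcal D$ and $P_t\ge c_0(w+t)I$ for $0\le t<T$, then for $1\le t\le T$,*

$$|\theta_t-\theta_{t-1}|\le\zeta,\qquad\Big\|\sum_{i=1}^t\{Z_iZ_i'-S(\theta_{i-1})\}\Big\|\le\zeta(w+t). \tag{4.5}$$

*Proof.* Below, $K$ denotes constants independent of $J,\eta,w,T$ and the data, and $K_J$ may also depend on $J$.

Choose $n_0$ with $\|\Pi(\theta)^{n_0}\|\le1/4$ on $\mathcal D$. By uniform continuity, there is a $\delta_0>0$ such that a product of $n_0$ matrices $\Pi(\cdot)$ has norm at most $1/2$ when its successive arguments lie in $\mathcal D$ and differ by at most $\delta_0$. Such products of length $l$ are then bounded by $K\rho^{2l}$ for some $\rho<1$.

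Suppose the steps of $\theta$ before time $t\le T$ are at most $\delta_0$. By (3.2),

$$Z_t=\sum_{l=0}^{t-1}k_{t,l}\,y_{t-l}+O(\rho^{2t}),\qquad|k_{t,l}|\le K\rho^{2l}.$$

Here $k_{t,l}$ is a polynomial in $\theta_{t-1},\dots,\theta_{t-l}$. When these all equal $\theta$, it reduces to the coefficient $k_l(\theta)$ of $y_{t-l}$ in $Z_t(\theta)$. In particular $|Z_t|\le K\bar y_t$, where $\bar y_t=\rho^t+\sum_{l<t}\rho^l|y_{t-l}|$.

Cauchy–Schwarz, (4.4) with $j=0$, and $\eta w\ge1$ give

$$\sum_{i=n+1}^{n'}\bar y_i^{\,2}\le K\{n'-n+\eta(w+n')\}. \tag{4.6}$$

Thus $|\theta_t-\theta_{t-1}|\le K\bar y_t^{\,2}/(w+t)\le K\eta$. For small $\eta$ this is at most $\min(\delta_0,\zeta)$. By induction, all these bounds hold for $t\le T$.

Now let $\eta\le\alpha\le1$. Partition $(0,t]$ into blocks $(n,n']$ with $n'-n=\lceil\alpha(w+n)\rceil$, the last block possibly shorter. By (4.6), $\theta_i$ stays within $K_J\alpha$ of $\theta_n$ on such a block and at the preceding $J$ times. Hence, for $i>J$ in the block,

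$$\Big|Z_i-\sum_{l=0}^Jk_l(\theta_n)y_{i-l}\Big|\le(K\rho^J+K_J\alpha)\bar y_i.$$

By (4.4), for $l,l'\le J$ the block sum of $y_{i-l}y_{i-l'}$ differs from $(n'-n)\gamma_{l-l'}$ by at most $K_J\eta(w+n)$. Also $S$ is Lipschitz on $\mathcal D$. The block therefore contributes at most

$$(K\rho^J+K_J\alpha+K_J\eta/\alpha)\,\alpha(w+n)$$

to the norm in (4.5), apart from a total of $K_J\eta w$ due to the indices $i\le J$. The numbers $\alpha(w+n)$ sum to at most $2(w+t)$. Choose $J$ large, then $\alpha$ small, then $\eta$ small. □

### 4.2. Proof of the nonconvergence theorem

Lemma 4.1 finds the limit of (3.4) near a unit root. Lemma 4.2 prescribes the impulse response of its linear part, and Lemma 4.3 produces a robust oscillation. Proposition 4.5 transfers the oscillation to the algorithm, and Lemma 4.4 shows that it can be reached from any initial value.

Fix $\beta\in[0,1)$ and $r$ with $\beta^{1/3}<r<1$. We abbreviate $(2\pi i)^{-1}\int_{|z|=r}$ by $\oint$.

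Let $D$ be a real polynomial of degree at most $q-1$, with $D(0)=1$ and no zero in $|z|\le1$. Put

$$C_*(z)=(1-z)D(z),\quad F(z)=C_*(\beta z),\quad\tilde F(z)=z^qF(1/z),\quad\lambda(z)=\frac{F(z)}{C_*(z)}.$$

The polynomial $\tilde F$ is monic of degree $q$, its zeros lie in $|z|\le\beta$, and $\tilde F(1)=F(1)$. For $g$ analytic in $|z|<1$, let $\operatorname{rem}g$ be the polynomial of degree less than $q$ for which $(g-\operatorname{rem}g)/\tilde F$ is analytic.

Identify $\xi\in\mathbb R^q$ with $\xi(z)=\sum_{j=1}^q\xi_jz^j$, and define

$$M\xi=z\operatorname{rem}(\lambda\xi/z),\qquad b=\frac{z(F-\tilde F)}{1-z},\qquad p(\xi)=-\frac{\xi(1)}{D(1)}.$$

The matrix $M$ represents multiplication by $\lambda$ modulo $\tilde F$. Its eigenvalues are thus the values of $\lambda$ at the zeros of $\tilde F$, and $e^{-\tau M}\xi=z\operatorname{rem}(e^{-\tau\lambda}\xi/z)$.

Let $m$ be a bounded Lipschitz function with $m(p)=p^2/\{2(1-p)\}$ for $|p|\le1/2$. The limit vector field and its impulse response are

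$$V(\xi)=-M\xi+m(p(\xi))\,b,\qquad h(\tau)=p(e^{-\tau M}b). \tag{4.7}$$

Finally, let $G_*$ be the matrix $\Gamma$ formed from $C_*$, and for $0<d<1$ let $\theta^d\in\Theta$ be the coefficient vector of $\{1-(1-d)z\}D(z)$.

**Lemma 4.1.** (a) *Let $\mathcal K\subset\{|p|\le1/2\}$ be compact, and take $\theta^\circ=\theta^d$. For small $d$, $\theta=\theta^d+d\xi$ lies in $\Theta$ for all $\xi\in\mathcal K$. As $d\to0$, uniformly on $\mathcal K$,*

$$-d^{-1}f(\theta,\beta)\to G_*V(\xi),\qquad G(\theta,\beta)\to G_*,\qquad\Gamma(\theta)\to G_*.$$

(b) *We have $h(\tau)=-\{F(1)/D(1)\}I(\tau)$, where*

$$I(\tau)=\oint\frac{e^{-\tau\lambda(z)}F(z)}{(1-z)^2\tilde F(z)}\,dz. \tag{4.8}$$

*Proof.* Write $\langle g_1,g_2\rangle=\sum_j[z^j]g_1\,[z^j]g_2$. For $g$ analytic in $|z|<1$ and $1\le k\le q$,

$$\Big\langle\frac{z^k}F,zg\Big\rangle=\oint\frac{z^{q-k}g}{\tilde F}\,dz,\qquad\oint\frac{g\,dz}{(1-z)\tilde F}=\frac{(\operatorname{rem}g)(1)}{F(1)}. \tag{4.9}$$

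The first identity follows by expanding $1/F(1/z)$. For the second, replace $g$ by $\operatorname{rem}g$ and move the contour outward across $z=1$; the integrand is then $O(z^{-2})$ at infinity.

Applying the second identity to $g=e^{-\tau\lambda}(F-\tilde F)/(1-z)$ proves (b). Since $(G_*\xi)_k=\langle z^k/F,\xi/F\rangle$, the two identities also give

$$(G_*M\xi)_k=\langle z^k/F,\xi/C_*\rangle,\qquad(G_*b)_k=1/F(1). \tag{4.10}$$

For (a), note that $C_\theta=C_*+d(zD+\xi)$, and that the only zero of $C_*$ in $|z|\le1$ is the simple zero at 1. Hence

$$C_\theta(z)=(1-\rho z)D_\theta(z),\qquad\rho=1-d\{1-p(\xi)\}+O(d^2),\qquad D_\theta\to D,$$

uniformly on $\mathcal K$. So $\theta\in\Theta$ for small $d$.

In (3.3) we have $H=1-dg$ with $g=\xi/C_\theta$, and

$$d\,|g|^2=\frac d{1-\rho^2}\cdot\frac{1-\rho^2}{|1-\rho z|^2}\cdot\Big|\frac{\xi}{D_\theta}\Big|^2.$$

The middle factor is the Poisson kernel. The measure with density $d\,|g|^2/2\pi$ therefore converges weakly to a point mass $m(p(\xi))$ at $\omega=0$, uniformly on $\mathcal K$. In particular $|H|^2\to1$ in $L^1$, which gives the limit of $G$. The limit of $\Gamma$ is immediate.

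The functions $z^k/C_\theta(\beta z)$ and $z^kg/C_\theta(\beta z)$ integrate to zero over the circle. Expanding $|H|^2$ thus gives

$$-\frac{f_k}{d}=-\Big\langle\frac{z^k}{C_\theta(\beta z)},g\Big\rangle+\int_{-\pi}^\pi\frac{z^k\,d\,|g|^2}{C_\theta(\beta z)}\frac{d\omega}{2\pi}
\ \longrightarrow\ -\Big\langle\frac{z^k}F,\frac\xi{C_*}\Big\rangle+\frac{m(p(\xi))}{F(1)}.$$

The first term converges uniformly because, as in (4.9), it is an integral over $|z|=r$. Now apply (4.10). □

With the constants of Proposition 4.2, define

$$g_\Omega(\tau)=2\operatorname{Re}\sum_{j=1,2,4}c_je^{(ij\Omega-\nu_j)\tau},\qquad\tau\ge0.$$

The next lemma is the central step. It shows that $h$ can be close to a large multiple of $g_\Omega$ while $D$ is close to 1.

**Lemma 4.2.** *Let $0<\eta<1$. For every sufficiently large $\Omega$ there are $q$, $D$ and $\Lambda>1/\eta$ such that $\|D-1\|_1<\eta$, the eigenvalues of $M$ have positive real parts, and*

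$$\int_0^\infty|\Lambda^{-1}h(\tau)-g_\Omega(\tau)|\,d\tau<\eta. \tag{4.11}$$

*Proof.* Approximate each $c_je^{-\nu_j\tau}$ in $L^1$ by a fixed $\chi_j\in C_c^\infty(0,\infty)$, so closely that

$$g(\tau)=2\operatorname{Re}\sum_j\chi_j(\tau)e^{ij\Omega\tau}$$

is within $\eta/2$ of $g_\Omega$ in $L^1$ for every $\Omega$. The implied constants below do not depend on $\Omega$.

*Choice of $D$.* Put $\kappa=1-\beta$ and expand

$$\psi(s)=\kappa e^{(1/\kappa-1/2)s}g(s/\kappa)=\sum_k\psi_k\ell_k(s).$$

Set $n=\lceil\Omega^3\rceil$, $q=3n+4$ and

$$u_k=\frac{\Omega^{7/8}\psi_k}{\sqrt{(k+1)(k+2)}},\qquad0\le k\le n.$$

Proposition 4.3(b) applies to each of the six terms of $\psi$ and gives

$$\sum_{k\le n}|u_k|=O(\Omega^{-1/8}),\qquad\Big(\sum_{k>n}\psi_k^2\Big)^{1/2}=O(\Omega^{-1}). \tag{4.12}$$

Let $W$ be the Taylor polynomial of degree $q-1$ of $(1-\beta z)^{-2}\sum_{k\le n}u_kz^{q-1-k}$, and put

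$$U=(1-\beta/z)W,\qquad D=1-U.$$

Then $U$ is a real polynomial of degree at most $q-1$, divisible by $z^N$ with $N=2n+2$. Moreover

$$\|U\|_1\le(1+\beta)\kappa^{-2}\sum_k|u_k|\to0.$$

For large $\Omega$, therefore, $\|D-1\|_1<\eta$ and $D$ has no zero in $|z|\le1$.

*Expansion of $I$.* Let

$$\lambda_0(z)=\frac{1-\beta z}{1-z}=1+\frac{\kappa z}{1-z},$$

whose real part is at least $1/2$ in the unit disk. On $|z|\le r$ we have $|U(z)|\le r^N$ and $|U(\beta z)|\le r^{2N}$, so $\lambda=\lambda_0\{1+U+O(r^{2N})\}$. For large $\Omega$ it follows that $|\lambda-\lambda_0|\le1/4$ there. This proves the assertion about the eigenvalues of $M$.

On $|z|=r$ we also have $|U(\beta/z)|\le r^{2N}$, because $\beta<r^3$. Hence

$$\frac{F(z)}{\tilde F(z)}=\frac{1-\beta z}{z^q(1-\beta/z)}\{1+O(r^{2N})\},$$

$$e^{-\tau\lambda}=e^{-\tau\lambda_0}(1-\tau\lambda_0U)+O\big(r^{2N}(1+\tau^2)e^{-\tau/4}\big).$$

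Since $2N-q=n$, substitution in (4.8) yields

$$I(\tau)=I_0(\tau)-I_1(\tau)+O\big(r^n(1+\tau^2)e^{-\tau/4}\big), \tag{4.13}$$

where, by (4.3),

$$
\begin{aligned}
I_0(\tau)&=\oint\frac{e^{-\tau\lambda_0}(1-\beta z)\,dz}{(1-z)^2z^q(1-\beta/z)}
=e^{-\tau}\sum_{j\ge0}\beta^j\big\{L^{(1)}_{q-1+j}(\kappa\tau)-\beta L^{(1)}_{q-2+j}(\kappa\tau)\big\},\\
I_1(\tau)&=\tau\,[z^{q-1}]\frac{e^{-\tau\lambda_0}(1-\beta z)^2W}{(1-z)^3}
=\tau e^{-\tau}\sum_{k\le n}u_kL_k^{(2)}(\kappa\tau).
\end{aligned}
$$

*Estimates.* By Proposition 4.3(a), $\int_0^\infty|I_0|=O(q^{2/7})=O(\Omega^{6/7})$, which is $o(\Omega^{7/8})$. By the choice of $u_k$,

$$g(\tau)-\Omega^{-7/8}I_1(\tau)=\kappa^{-1}e^{-(1-\kappa/2)\tau}\sum_{k>n}\psi_k\ell_k(\kappa\tau).$$

This tends to zero in $L^1$, by (4.12) and Cauchy–Schwarz. Thus (4.13) shows that $-\Omega^{-7/8}I-g\to0$ in $L^1$.

Take $\Lambda=\Omega^{7/8}F(1)/D(1)$. It tends to infinity, because $F(1)/D(1)\to\kappa$. Now (4.11) follows from Lemma 4.1(b). □

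**Lemma 4.3.** *There are $q$, a polynomial $D$ as above with $\|D-1\|_1<\Delta/4$, a point $\xi^*$, a compact set $\mathcal K\subset\{|p|\le1/2\}$ and $\delta,c_*>0$ with the following properties. Every $\delta$-solution of $\dot\xi=V(\xi)$ with $|\xi(0)-\xi^*|\le\delta$ stays in the interior of $\mathcal K$. If it is defined on $[0,\infty)$, it has no limit and satisfies $|\xi(\tau)|\ge c_*$ for all $\tau$.*

*Proof.* Apply Lemma 4.2 with a small $\eta<\Delta/4$ and with $\Omega\ge1/\eta$. The constants implied by $O(\eta)$ in this proof depend only on the system (4.2).

Choose $B_0$ such that $2\sum_j|a_j|\le B_0-1$ whenever $\operatorname{dist}(a,\mathcal A)\le A/2$. We may assume $\Lambda\ge2B_0$ and $\Omega\ge2\pi$. Define

$$v(\tau)=\frac12\Big(2\operatorname{Re}\sum_ja_j^*e^{ij\Omega\tau}\Big)^2\quad(\tau<0),\qquad\xi^*=\Lambda^{-2}\int_{-\infty}^0e^{sM}b\,v(s)\,ds.$$

Given a $\delta$-solution $\xi$ as in the statement, put $X(\tau)=\Lambda p(\xi(\tau))$ and $v(\tau)=\Lambda^2m(X(\tau)/\Lambda)$ for $\tau\ge0$. Variation of constants gives

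$$\Big|\xi(\tau)-\Lambda^{-2}\int_{-\infty}^\tau e^{-(\tau-s)M}b\,v(s)\,ds\Big|\le K_M\delta. \tag{4.14}$$

Here the perturbation is integrated by parts over unit intervals, using the exponential decay of $e^{-\tau M}$. The constant $K_M$ depends only on $M$. We choose $\delta$ last, so small that the error in (4.14) contributes at most $\eta$ to $X$.

Introduce the amplitudes

$$a_j(\tau)=c_j\int_{-\infty}^\tau e^{-\nu_j(\tau-s)}e^{-ij\Omega s}v(s)\,ds$$

and the function

$$Y(\tau)=2\operatorname{Re}\sum_ja_j(\tau)e^{ij\Omega\tau}=\int_{-\infty}^\tau g_\Omega(\tau-s)v(s)\,ds.$$

Since $a^*$ is an equilibrium of (4.2), termwise integration gives $a(0)=a^*+O(\eta)$.

As long as $|X|\le B_0$, we have $|v|\le B_0^2$, so (4.11) and (4.14) give

$$X=Y+O(\eta),\qquad v=\frac{X^2}{2(1-X/\Lambda)}=\frac12Y^2+O(\eta). \tag{4.15}$$

At $\tau=0$ the first relation uses only the prescribed past of $v$. Thus, for small $\eta$, the inequalities

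$$|X|<B_0,\qquad\operatorname{dist}(a,\mathcal A)<A/2 \tag{4.16}$$

hold initially.

Suppose they first fail at time $T$. On $[0,T]$,

$$\dot a_j=-\nu_ja_j+c_jN_j(a)+c_j\sum_{l\ne0}N_{j+l}(a)e^{il\Omega\tau}+O(\eta).$$

Both $a$ and $\dot a$ are $O(1)$ there. Integration by parts shows that the finite oscillating sum has integral $O(\Omega^{-1})$ over any interval of length at most 1. So $a$ is an $O(\eta)$-solution of (4.2). For small $\eta$, Propositions 4.1 and 4.2 give $\operatorname{dist}(a(T),\mathcal A)<A/2$, and then (4.15) gives $|X(T)|<B_0$. This contradiction proves (4.16) for all times.

It follows that $|p(\xi)|<1/2$, and by (4.14) that $|\xi|<K_0$ for a constant $K_0$. Take $\mathcal K=\{|\xi|\le K_0,\ |p(\xi)|\le1/2\}$.

If $\xi$ is defined on $[0,\infty)$, then for every $\tau\ge0$,

$$\frac\Omega{2\pi}\int_\tau^{\tau+2\pi/\Omega}\{X(s)-X(\tau)\}e^{-i\Omega s}\,ds=a_1(\tau)+O(\eta).$$

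Since $|a_1|\ge A/2$, for small $\eta$ we obtain

$$\max_{\tau\le s\le\tau+1}|X(s)-X(\tau)|\ge A/4. \tag{4.17}$$

Thus $\xi$ has no limit. Finally, $V$ is Lipschitz and $V(0)=0$. By Gronwall's inequality, the left side of (4.17) is at most $K_1(|\xi(\tau)|+\delta)$, with $K_1$ independent of $\delta$. After reducing $\delta$, this gives $|\xi(\tau)|\ge c_*>0$. □

We now fix the objects of Lemma 4.3 and choose $\mathcal O$. Let $\varepsilon>0$ be small. By Lemma 4.1(a), we can fix $d<\Delta/2$ such that $\mathcal D=\theta^d+d\mathcal K\subset\Theta$ and, for $\theta^\circ=\theta^d$ and all $\theta=\theta^d+d\xi\in\mathcal D$,

$$|d^{-1}f(\theta,\beta)+G_*V(\xi)|+\|G(\theta,\beta)-G_*\|+\|\Gamma(\theta)-G_*\|<\varepsilon. \tag{4.18}$$

The number $\varepsilon$ is chosen before $d$, depending only on $G_*,V,\mathcal K$ and $\delta$. We take it so small that, for some $c_0>0$, (4.18) implies

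$$R\ge c_0I,\qquad|d^{-1}R^{-1}f(\theta,\beta)+V(\xi)|\le\delta/2 \tag{4.19}$$

for every symmetric $R$ with $\|R-G_*\|\le3\varepsilon$.

By (3.3), $f$ and $G$ are continuous in $\theta^\circ$, uniformly on $\mathcal D$. Also

$$\|C_{\theta^d}-(1-z)\|_1\le d+2\|D-1\|_1<\Delta.$$

Let $\mathcal O\subset\Theta$ be an open neighborhood of $\theta^d$ on which (4.1), (4.18) and $|\theta^\circ-\theta^d|<c_*d/2$ hold. Put $\theta^*=\theta^d+d\xi^*$, and fix $\theta^\circ\in\mathcal O$.

**Proposition 4.5.** *There are $J$ and $\eta>0$ such that the estimates have all the properties defining $\mathcal N$ whenever $w\ge1/\eta$, the data satisfy (4.4), and*

$$|\theta_0-\theta^*|<d\delta,\qquad\|P_0/w-G_*\|<2\varepsilon,\qquad|s_0|<1. \tag{4.20}$$

*Proof.* Apply Proposition 4.4 with a small $\zeta\le\varepsilon$, taking $\eta\le\zeta$. Put $\tau_t=\sum_{i=1}^t(w+i)^{-1}$ and $\xi(\tau_t)=(\theta_t-\theta^d)/d$, and interpolate linearly. We prove by induction that

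$$\theta_t\in\mathcal D,\qquad\|P_t/(w+t)-G_*\|\le3\varepsilon. \tag{4.21}$$

This holds at $t=0$. If it holds for $t<T$, then (4.5) holds for $t\le T$. Together with (4.18) and (4.20), that gives the second part of (4.21) at $T$.

Let $Q_t=\sum_{i\le t}\{\Phi_{i-1}e_i+f(\theta_{i-1},\beta)\}$, so that $|Q_t|\le\zeta(w+t)$. By (4.19), for $t\le T$,

$$\xi(\tau_t)-\xi(\tau_{t-1})=\frac{V(\xi(\tau_{t-1}))+r_t}{w+t}+\frac1dP_t^{-1}(Q_t-Q_{t-1}),\qquad|r_t|\le\frac\delta2.$$

The matrices $P_i^{-1}$ decrease, so their total variation after time $n$ is at most $\operatorname{tr}P_n^{-1}=O((w+n)^{-1})$. If $0\le\tau_t-\tau_n\le1$, then $w+t=O(w+n)$. Summation by parts therefore gives

$$\sum_{i=n+1}^tP_i^{-1}(Q_i-Q_{i-1})=O(\zeta).$$

The steps of $\xi$ are at most $\zeta/d$, and those of $\tau_t$ are at most $\zeta$. Replacing sums by integrals and allowing arbitrary endpoints thus adds an error $O(\zeta/d)$. None of these constants depends on $\zeta$, $w$ or $T$. For small $\zeta$, $\xi$ is a $\delta$-solution on $[0,\tau_T]$. Lemma 4.3 gives $\theta_T\in\mathcal D$, which completes the induction.

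By the same lemma, $\theta_t$ has no limit and stays in the compact set $\{\theta\in\mathcal D:|\theta-\theta^d|\ge c_*d\}$, which does not contain $\theta^\circ$. The minimum of $\bar L-1$ on this set is positive. If $\zeta$ is smaller than that minimum, (4.5) yields $\liminf t^{-1}\sum_{i\le t}e_i^2>1$. □

It remains to reach (4.20). The process

$$\Xi_t=(\theta_t,P_t,s_t,\epsilon_t,\dots,\epsilon_{t-q+1})$$

is a time-homogeneous Markov chain, and $\Xi_t$ is a continuous function of $(\Xi_{t-1},\epsilon_t)$. Call a point *accessible* if each of its neighborhoods is reached, with positive probability, along a path whose estimates all lie in $\Theta$. Write $[\theta,P]$ for the state $(\theta,P,0,\dots,0)$.

**Lemma 4.4.** *Assume (D2), and let $\theta_0\in\Theta$ and $P_0>0$. There are $\theta$ with $|\theta-\theta^*|<d\delta$, $P>0$ and $\varrho>0$ such that $[\theta,P+k\varrho^2\Gamma(\theta)]$ is accessible for every integer $k\ge0$.*

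*Proof.* The accessible set is closed and contains $[\theta_0,P_0]$. By continuity and (D2), it is preserved by any transition that uses a sufficiently small innovation and keeps the estimate in $\Theta$.

We may prescribe $y_t$, or $e_t$, instead of $\epsilon_t$. The coefficients of $1/C_{\theta^\circ}$ are absolutely summable. So, starting from a state $[\theta,P]$, uniformly small data require only uniformly small innovations.

Join $\theta_0$ to $\theta^*$ by a polygon in $\Theta$. The estimates below are uniform for $\theta$ in a compact neighborhood of this polygon in $\Theta$ and for $P\ge P_0$. We use two moves from $[\theta,P]$. Both have data of size $O(\varrho)$, and we fix $\varrho$ small enough for them to be allowed.

A *pulse* takes $e_1=\varrho$ and $e_t=0$ for $t>1$. The estimate does not change, and $\phi_t$ is $\varrho$ times the impulse response of $C_\theta(\beta B)^{-1}$. The state converges to $[\theta,P+\varrho^2\Gamma(\theta)]$.

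A *push* depends on a vector $v$ with $|v|\le\eta$, where $\eta\le\varrho$ is small. First choose $y_1,\dots,y_q=O(|v|)$ that would give $\Phi_q=v$ if the estimate were held at $\theta$. During these steps $P_t^{-1}=P^{-1}\{I+O(|v|^2)\}$ and the estimate changes by $P^{-1}O(|v|^2)$, so in fact $\Phi_q=v+O(|v|^2)$. Then take $e_{q+1}=\varrho$ and $e_t=0$ afterward, pass to the limiting state, and apply a pulse. The result is a state $[\theta^+,P^+]$ with

$$\theta^+-\theta=P^{-1}\{\varrho v+O(|v|^2)\},\qquad K^{-1}I\le P^+-P\le KI,$$

where $K$ does not depend on $\eta$.

After $k$ pushes, all eigenvalues of $P$ lie between fixed positive multiples of $k+1$. For a unit vector $u$, the choice $v=\eta Pu/\|P\|$ therefore gives

$$\theta^+-\theta=\frac{\varrho\eta}{\|P\|}\{u+O(\eta)\}.$$

These steps have lengths $O(\eta)$, and their sum diverges. Taking $u$ along successive sides, we follow the polygon within $O(\eta)$ and arrive within $O(\eta)$ of $\theta^*$ after finitely many pushes. Choose $\eta$ small, and finish with $k$ pulses. □

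*Proof of Theorem 4.1.* For (a), start (3.4) at $(\theta^*,G_*)$. While $\theta\in\mathcal D$, $R$ is a weighted average of $G_*$ and values of $G$ on $\mathcal D$, so $\|R-G_*\|\le\varepsilon$. By (4.19), $\xi=(\theta-\theta^d)/d$ is then a $\delta$-solution. Lemma 4.3 shows that it never reaches the boundary of $\mathcal K$ and that $|\xi|\ge c_*$. Hence $|\theta-\theta^\circ|\ge c_*d/2$ throughout.

For (b), the ergodic theorem shows that each sum in (4.4) is $o(t)$ a.s. Hence (4.4) holds for all $w$ above a finite random threshold, and its probability tends to 1 as $w\to\infty$. Apply Proposition 4.5.

For (c), replace $\epsilon_0,\dots,\epsilon_{1-q}$ by arbitrary values in $[-1,1]$. This affects only $y_1,\dots,y_q$. It changes the sums in (4.4) by at most a finite random amount, independent of $t$ and of the values chosen. So for all large $w$, (4.4) has probability at least $1/2$, uniformly in those values.

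Take $w=k\varrho^2$ in Lemma 4.4, with $k$ large. By (4.18), the accessible state $[\theta,P+w\Gamma(\theta)]$ has a neighborhood in which (4.20) holds and the stored innovations lie in $[-1,1]$. With positive probability the chain is in this neighborhood at some fixed time, with all earlier estimates in $\Theta$. The Markov property and Proposition 4.5 now give $\Pr(\mathcal N)>0$. □

## 5. Discussion

Cantor and Findley [2] found that under misspecification PLR and RML$_2$ can have different limits, and that in general only RML$_2$ can be optimal. Theorem 4.1 separates the algorithms even for a correct model. Every fixed contraction $\beta<1$ of the prefilter admits persistent oscillation at some order. On $\mathcal N$ every estimate is invertible, so a monitoring rule that intervenes only when an estimate leaves $\Theta$ does not help.

The Liapounov functions of Corollary 4.1 refer to (3.4), because the vector algorithm has a matrix gain. For PLR the conclusion also holds without that gain. Indeed $G_*=I$ when $\beta=0$, so the proof of (a), with $R$ held at $I$, applies to $\dot\theta=-f(\theta,0)$.

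The construction establishes existence only. The order $q$ is large, one zero is close to the unit circle, and the oscillation is small. No numerical lower bound is obtained for the probability in (c). Corollary 4.2 concerns the constant 1 in the second form of (1.2), and makes no claim about lowering the constant $1/2$ in the first form. We do not know the smallest order at which PLR can fail for a pure moving average.
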